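# THE OMNIBUS TEST FOR CONSTANT MEAN WITH ARBITRARY SPACINGS AND NONNORMAL ERRORS

Claude

*Autonomous unpublished manuscript*

*Observations $y_i=F(x_i)+e_i$ are used to test whether $F$ is constant, by means of the likelihood ratio statistic $B$ for a Brownian motion alternative. Barry and Hartigan found the limiting null distribution of $B$ for equally spaced points and normal errors. For normal errors, we find all the limiting null distributions that occur when the points are unrestricted. For other i.i.d. errors, we consider designs in which each observation has asymptotically negligible leverage. The normal theory limits hold for all such designs if and only if the error law has no atoms and satisfies two integral conditions on its tails. Both integral conditions follow from $Ee^2\log^+|e|<\infty$, but finite variance is not enough. The leverage condition is necessary even for $t$ errors with five degrees of freedom.*

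## 1. Introduction and summary

Let
$$y_i=F(x_i)+e_i,\qquad i=1,\dots,N=n+1,$$
where the errors are i.i.d. copies of a nondegenerate random variable $e$. The points $0\le x_1\le\dots\le x_N\le1$ are not all equal. They may be tied and may change with $n$.

Barry and Hartigan (1990) test constancy of $F$ with the likelihood ratio statistic $B_n$ for the alternative that $F$ is a constant plus a Brownian motion of unknown scale. For normal errors and equal spacings, they prove that under the null hypothesis $B_n$ converges in law to
$$\sup_{K\geq0}\left[\sum_{r=1}^\infty\frac{K\xi_r^2}{K+\pi^2r^2}+\log\frac{\sqrt K}{\sinh\sqrt K}\right],$$
where $\xi_0,\xi_1,\dots$ are i.i.d. $N(0,1)$. They leave unequal spacings open, and warn of the possible effect of outliers.

With equal spacings the problem is that of a moving average unit root, studied by Davis and Dunsmuir (1996) and Davis, Chen and Dunsmuir (1995). Davis and Song (2011) treat the likelihood process and its local maximizers in more general moving averages, for errors with a density and finite variance. For normal mixed models with one variance component, Crainiceanu and Ruppert (2004) give the exact spectral representation of the statistic, and its limit when the number of random effects is fixed. Claeskens (2004) gives asymptotic theory for mixed regression splines under conditions on the design. Busetti and Taylor (2005) allow irregular spacing, but study the locally best invariant test.

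In this paper we determine the null limits of $B_n$ for arbitrary designs, with the likelihood maximized over its whole range. We also identify exactly the error laws for which these limits hold throughout the class of designs with negligible leverage. To our knowledge neither result has been given before.

Let $\Gamma$ be the doubly centered version of the matrix $(\min(x_i,x_j))$, and let $\|\cdot\|$ be the Frobenius norm. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gamma/\|\Gamma\|$, and put
$$\delta_n=(x_N-x_1)/\|\Gamma\|.$$
This measures the largest leverage of an observation; it is of order $1/n$ for equal spacings. Let $\Lambda$ be the set of sequences $\nu_1\ge\nu_2\ge\dots\ge0$ with $\sigma^2=1-\sum\nu_r^2\ge0$. For $\nu\in\Lambda$ define
$$M_\nu(K)=\sum_{r=1}^\infty\left\{\frac{K\nu_r\xi_r^2}{1+K\nu_r}-\log(1+K\nu_r)\right\}+\sqrt2\,\sigma K\xi_0-\frac{\sigma^2K^2}2,\qquad B(\nu)=\sup_{K\ge0}M_\nu(K).$$
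Finally, put
$$\rho(u)=\sup_{t\ge u}\,tP(e^2>t),\qquad \tau(u)=E(e^2;\,e^2>u),$$
and consider the conditions

- **(E1)** the law of $e$ has no atoms;
- **(E2)** $\int_1^\infty\rho(u)\,du/u<\infty$;
- **(E3)** $\int_1^\infty\tau(u)^2\,du/u<\infty$.

Our results, for constant $F$, are as follows.

1. Suppose $\lambda_r\to\nu_r$ for each $r$. Then $B_n\to B(\nu)$ in law if the errors are normal, or if (E1)–(E3) hold and $\delta_n\to0$ (Theorem 4). The eigenvalues always converge along a subsequence, and every $\nu\in\Lambda$ occurs (Theorem 3).
2. If any of (E1)–(E3) fails, there are designs with $\delta_n\to0$ for which no subsequence of $B_n$ converges in law to any $B(\nu)$ (Theorem 5).
3. If $\delta_n$ stays away from zero, the same failure occurs for $t_5$ errors (Theorem 6).

The limit of Barry and Hartigan is the case $\nu_r\propto r^{-2}$, $\sigma=0$. The case $\nu=0$ gives $\frac12\chi_0^2+\frac12\chi_1^2$.

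Each of (E2) and (E3) implies finite variance, and both are unaffected by changes of location and scale. Since $\rho\le\tau$, both follow from $Ee^2\log^+|e|<\infty$. If $P(|e|>t)\asymp t^{-2}(\log t)^{-\beta}$, the variance is finite for $\beta>1$, but the two conditions hold together only for $\beta>3/2$. Atoms are harmless unless some points are extremely close: in the first result, (E1) may be replaced by

- **(E1′)** the points are distinct and $\log\{(x_N-x_1)/\min_j(x_{j+1}-x_j)\}=o(n)$.

Section 2 describes the statistic, Section 3 derives its null distribution and Section 4 proves necessity. The main step is Lemma 1, a bound on the diagonal of the smoothing matrix that holds for every design. Its proof combines the Kalman filter with the bracketing method of spectral theory.

Several other ideas are borrowed. The order of the argument in Section 3 is that of Barry and Hartigan. The normal term in $M_\nu$ is familiar from limits of normal quadratic forms [Sevast'yanov (1961)]. The replacement of the errors by normals follows Rotar' (1979) and Mossel, O'Donnell and Oleszkiewicz (2010). Truncated variances play a role like that of (E3) in Einmahl's (1989) work on the Darling–Erdős theorem.

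**Note.** The letter $c$ denotes positive constants, free of $n$ and the design, which may change from line to line. All limit theorems hold equally along subsequences. We use the inequality of Whittle (1960): for independent centered $\zeta_i$ and $q\ge2$,
$$E\Big|\sum t_i\zeta_i\Big|^q\le c_q\max_iE|\zeta_i|^q\Big(\sum t_i^2\Big)^{q/2}.$$

## 2. The test statistic

Let $\Pi=I-\mathbf1\mathbf1^T/N$ and $d_j=x_{j+1}-x_j$. Let $u_j$ be the vector with coordinates $1\{i\le j\}-j/N$. Then
$$\Gamma=\Pi(\min(x_i,x_j))\Pi=\sum_{j=1}^nd_ju_ju_j^T,\qquad u_j^Tu_k=\min(j,k)-jk/N.\tag{1}$$
Put $C=\Gamma/\|\Gamma\|$. Let $w_1,\dots,w_n$ be orthonormal eigenvectors of $C$, orthogonal to $\mathbf1$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. Thus $\sum\lambda_r^2=1$.

Let $\alpha$ be the ratio of the Brownian motion variance to the error variance, and put $K=\alpha\|\Gamma\|$. Define
$$A=KC(I+KC)^{-1},\qquad a_r=\frac{K\lambda_r}{1+K\lambda_r},\qquad b_r=1-a_r,\qquad \ell=-\sum\log b_r.$$
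The smoothing matrix of the linear spline is $R=A+\mathbf1\mathbf1^T/N$. Take the normal likelihood of the differences $y_{i+1}-y_i$ and maximize over the error variance. Twice the log likelihood ratio of $K$ to $0$ is then
$$M_n(K)=-n\log(1-X/n)-\ell,\qquad X=y^TAy/s^2,\qquad s^2=y^T\Pi y/n.\tag{2}$$
The test statistic is $B_n=\sup_{K\ge0}M_n(K)$. If $s^2=0$, we set $M_n\equiv0$.

We shall need
$$T=\sum a_r,\qquad V=\sum a_r^2,\qquad D=\ell-T=\sum\kappa(K\lambda_r),$$
where $\kappa(t)=\log(1+t)-t/(1+t)$. The function $\kappa$ increases, while $\kappa(t)/t^2=\int_0^1z(1+tz)^{-2}dz$ decreases from $1/2$. We have
$$\kappa(K)\le D\le K^2/2,\qquad KD'(K)=V\le2D.\tag{3}$$
In particular, $D$ increases to infinity with $K$, uniformly over designs. Each $A_{ii}$ is nondecreasing in $K$, and
$$A_{ii}\le KC_{ii}\le K\delta_n,\qquad \|A(K)-A(K')\|\le|K-K'|.\tag{4}$$

From now on $F$ is constant, unless stated otherwise. By invariance we take $y=(e_1,\dots,e_N)^T$, with $Ee=0$ and $Ee^2=1$ whenever the variance is finite. Put $Z_r=w_r^Ty$. The analogue of $M_n$ for known variance is
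$$L_n=y^TAy-\ell=Y+\Delta-D,\qquad Y=\sum_{i\ne j}A_{ij}e_ie_j,\qquad \Delta=\sum_iA_{ii}(e_i^2-1).\tag{5}$$

## 3. The null distribution of $B_n$

Estimating the variance will be harmless provided that
$$s^2\to_p1\qquad\text{and}\qquad|s^2-1|\sup_K\frac{T}{1+D}\to_p0.\tag{S}$$

**Theorem 1.** *Consider any sequence of designs. Condition (E3) implies (S). If (S), (E2) and one of (E1), (E1′) hold, then*
$$\limsup_{n\to\infty}P\Big\{\sup_{K\ge K_0}M_n(K)>0\Big\}\to0\qquad\text{as }K_0\to\infty.$$

**Proof.** We use three lemmas, whose proofs follow this one. Write $i^*=\min(i,N+1-i)$.

**Lemma 1.** *There is an absolute constant $c$ such that, for every design and every $K$, the indices can be split into sets $I_1,I_2$ with*
$$\sum_{i\in I_1}A_{ii}\le c(1+D),\qquad\sum_{i\in I_2}i^*A_{ii}^2\le c(1+D).$$

**Lemma 2.** *Let $p$ be a positive integer, and suppose $E|\sum t_r\zeta_r|^{2p}\le\gamma(\sum t_r^2)^p$ for all real $t_r$. Then, for $u,\varepsilon>0$,*
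$$P\Big\{\Big|\sum a_r\zeta_r\Big|>\varepsilon\max(u,D)\text{ for some }K\Big\}\le c_p\gamma\varepsilon^{-2p}u^{-p}.$$
*The process $Y$ has this form with $p=1$ and $\gamma=2$.*

**Lemma 3.** *(a) Under (E2), for each $\varepsilon>0$,*
$$P\{\Delta>\varepsilon D\text{ for some }K\text{ with }D\ge u\}\to0\qquad\text{as }u\to\infty,$$
*uniformly in $n$ and the design.*

*(b) Under (E3), if $\delta_n\to0$, then $\sup_{K\le K_0}|\Delta|\to_p0$ for each $K_0$.*

Lemma 1 and the Cauchy–Schwarz inequality give
$$T\le c(1+D)+c\{(1+D)\log N\}^{1/2}.\tag{6}$$
Truncation of $e_i^2$ at $\sqrt N$ gives $E|s^2-1|\le c\{\tau(\sqrt N)+N^{-1/4}\}$. Under (E3),
$$\tau(u)^2\log u\le2\int_{\sqrt u}^u\tau(t)^2\,dt/t\to0.$$
Hence $(s^2-1)\sqrt{\log N}\to_p0$, and (S) follows from (6).

Also by (6), there is an absolute $\theta\in(0,1)$ such that, for large $n$,
$$T\le n/8\quad\text{and}\quad T^2/n\le D/32\qquad\text{whenever }1\le D\le\theta n.\tag{7}$$
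Define $K_1$ by $D(K_1)=\theta n$. The theorem follows from the two assertions
$$P\Big\{\sup_{K\ge K_1}M_n(K)>0\Big\}\to0,\tag{8}$$
$$\limsup_nP\Big\{\sup_{K_0\le K\le K_1}M_n(K)>0\Big\}\to0\qquad\text{as }K_0\to\infty.\tag{9}$$

**Proof of (8).** Fix a small $\varepsilon>0$. Let $Q$ be the projection onto the span of the last $m$ eigenvectors. For any $L>0$,
$$\sum_{r>n-m}Z_r^2\ge\sum_iQ_{ii}\min(e_i^2,L)+\sum_{i\ne j}Q_{ij}e_ie_j.$$
For $L$ large, the right side has mean at least $(1-\varepsilon/3)m$ and variance at most $(2L+4)m$. It is therefore less than $(1-\varepsilon/2)m$ with probability at most $c_\varepsilon/m$. Sum this bound over the large values of $m$ of the form $\lceil(1+\varepsilon/4)^k\rceil$, and use monotonicity between them. We obtain $m_0$, free of $n$ and the design, such that with probability at least $1-\varepsilon$,
$$\sum_{r>n-m}Z_r^2\ge(1-\varepsilon)m\qquad\text{for all }m_0\le m\le n.\tag{10}$$

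Let $n'=n-m_0$, let $\bar b$ be the mean of $b_1,\dots,b_{n'}$, and put $U=n^{-1}\sum b_rZ_r^2$. The sequence $b_{\min(r,n')}$ is a nonnegative combination of the indicators $1\{r>n-m\}$ with $m>m_0$. So (10) gives, for all $K$ at once,
$$U\ge(1-\varepsilon)n^{-1}\sum_rb_{\min(r,n')}\ge(1-\varepsilon)\bar b.$$
By (2), $M_n=n\log s^2+\sum\log(b_r/U)$. Thus
$$M_n\le n\log s^2-n\log(1-\varepsilon)-H+m_0\log^+(b_n/U),\tag{11}$$
where $H=n'\log\bar b-\sum_{r\le n'}\log b_r$.

Since $Kb_r'=-b_r(1-b_r)$, we have, with sums over $r\le n'$,
$$KH'(K)=n'\frac{\sum b_r^2}{\sum b_r}-\sum b_r\ge0.$$
Let $T_*,D_*$ be the sums defining $T,D$, restricted to $r\le n'$. The omitted terms are the smallest ones, so $D_*\ge(n'/n)D$. At $K_1$, (7) gives for large $n$
$$H=n'\log(1-T_*/n')+T_*+D_*\ge D_*-T_*^2/n'\ge\theta n/2.$$
Hence $H\ge\theta n/2$ for all $K\ge K_1$.

Next we show that the last term of (11) is $o_p(n)$, uniformly in $K$. Under (E1′), use $b_n/U\le\lambda_1/(\lambda_ns^2)$. By (1), the eigenvalues of $\Gamma$ on $\mathbf1^\perp$ lie between $\min d_j/4$ and $N(x_N-x_1)$, so this bound suffices.

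Under (E1), use $b_n/U\le n/Z_n^2$ together with
$$\sup_N\ \sup_{w^Tw=1}P\{|w^Ty|\le\eta\}\to0\qquad\text{as }\eta\to0.\tag{12}$$
To verify (12), take any sequence of unit vectors and any sequence $\eta\to0$. Along a subsequence, the largest absolute coordinate either tends to zero or stays away from zero. In the first case the central limit theorem applies. In the second, condition on the other errors and use the uniform continuity of the distribution function of $e$.

Finally, $n\log s^2=o_p(n)$. If $-\log(1-\varepsilon)<\theta/4$, then (11) bounds the limit superior of the probability in (8) by $\varepsilon$. This proves (8).

**Proof of (9).** By (3), Lemma 2 and Lemma 3(a), we may choose $K_0$ so that, with probability as near one as we please,
$$D\ge1\quad\text{and}\quad y^TAy\le T+D/16\qquad\text{for all }K\ge K_0.$$
By (S), outside a further event of probability $o(1)$, we then have $X\le T+D/8$ for all $K\ge K_0$. If also $K\le K_1$, (7) gives $X\le n/4$ and
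$$M_n\le X+\frac{X^2}n-T-D\le\frac D8+\frac D{16}+\frac D{32}-D<0.\qquad\square$$

**Proof of Lemma 1.** Multiply the gaps by $\alpha$, so that $\ell=\log\det(I+\Gamma)$ and $D=\operatorname{tr}\kappa(\Gamma)$. For an interval $J$ of indices, let $\Gamma_J,\ell_J,D_J$ be these quantities for the design consisting of the points in $J$.

Both $\ell$ and $D$ are nondecreasing in each gap, by (1). For disjoint intervals $J$, consider the spaces of vectors supported on $J$ with zero sum. Brownian increments are independent, so the compression of $\Gamma$ to the direct sum of these spaces is block diagonal, with blocks $\Gamma_J$. Interlacing of eigenvalues gives
$$\sum_JD_J\le D,\qquad\sum_J\ell_J\le\ell.\tag{13}$$

As a computing device, take the normal model with unit error variance, standard Brownian motion and a flat prior on the constant. The vector $(F(x_i))$ has posterior mean $Ry$ and covariance $R$. Let $f_i$ be the precision of $F(x_i)$ given $y_1,\dots,y_i$, and $g_i$ its precision given $y_i,\dots,y_N$. The Kalman recursion [see Durbin and Koopman (2012), Chapter 2] is
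$$f_1=1,\qquad f_{i+1}=1+\frac{f_i}{1+d_if_i}.$$
So $1\le f_i\le i$, and $g_i$ behaves symmetrically.

The posterior mean of $F(x_i)$ combines a weighted average of $y_1,\dots,y_i$, with precision $f_i$, and a weighted average of the later observations, with precision $g_i-1$. Therefore
$$R_{ii}=\frac1{f_i+g_i-1},\qquad\sum_{j\le i}R_{ij}=f_iR_{ii}.\tag{14}$$
For $i\ge2$ the prediction variance of $y_i$ is $f_i/(f_i-1)$. The product of these variances is the determinant of the covariance matrix of the differences, which is $Ne^\ell$. Since $f_i\le i$ and $\log\{f/(f-1)\}\ge1/(f-\frac12)$, it follows that
$$\sum_{i>m}\frac1{f_i-\frac12}\le\ell+\log\frac Nm,\qquad1\le m\le N.\tag{15}$$
The symmetric bound holds for $g_i$.

Now let $m$ run through those of $1,2,4,\dots$ for which $4m<\lceil N/2\rceil$. Put $q=\min(8m,\lceil N/2\rceil)$, and define the nested intervals of indices
$$G=(4m,q],\qquad W=(2m,q],\qquad J=(m,q+m].$$
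The sets $G$ partition $(4,\lceil N/2\rceil]$. The sets $J\subset(m,9m]$ fall into four families of disjoint intervals, so $\sum_mD_J\le4D$ by (13).

In the design on $J$, close every gap that does not join two points of $W$. Mark the resulting design with a superscript $0$. It has $q\le8m$ points. Its first $m$ points coincide, as do its last $m$, so $R^0_{ii}\le1/m$ at these $2m$ points. At the other points, (14) gives
$$R^0_{ii}\le\frac14\left(\frac1{f^0_i-\frac12}+\frac1{g^0_i-\frac12}\right).$$
Summing and using (15),
$$1+\ell^0-D^0=\operatorname{tr}R^0\le2+\tfrac12(\ell^0+\log8).$$
Consequently
$$\ell_W\le\ell^0\le2D^0+5\le2D_J+5.\tag{16}$$

Suppose first that $D_J>1$. Discarding the observations to the left of $W$ can only decrease $f_i$. So (14), and (15) applied to $W$, give
$$\sum_{i\in G}R_{ii}\le\ell_W+\log3\le9D_J.$$
In this case assign $G$ to $I_1$.

Suppose instead that $D_J\le1$, and let $d$ be the sum of the gaps within $W$. In the closed design, the normalized contrast between the first $m$ and last $m$ points has Brownian variance $md/2$. Thus (16) gives $md/2\le\exp(\ell^0)\le\exp(7)$. For $i\in G$, estimating $F(x_i)$ by the mean of $y_{i-m+1},\dots,y_i$ shows that $1/f_i\le1/m+d$. Hence $f_i\ge i/c$. By (14) and the Cauchy–Schwarz inequality,
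$$\sum_jR_{ij}^2\ge(f_iR_{ii})^2/i\ge iR_{ii}^2/c.$$
In this case assign $G$ to $I_2$.

Assign the indices $i\le4$ to $I_1$, and treat the right half of the design by reflection. The lemma follows because $0\le A_{ii}\le R_{ii}\le1$ and $\|R\|^2=1+V\le1+2D$. $\square$

**Proof of Lemma 2.** Let $S=\sum a_r\zeta_r$, so that $KS'(K)=\sum a_rb_r\zeta_r$. Hölder's inequality and (3) give
$$E\sup_{k\le K}S(k)^{2p}\le2p\int_0^KE|S(k)^{2p-1}S'(k)|\,dk\le2p\gamma\int_0^KV(k)^p\frac{dk}k\le p2^p\gamma D(K)^p.$$
Apply Markov's inequality on the range $D\le2^{j+1}u$ with threshold $\varepsilon2^ju$, and sum over $j\ge0$.

For $Y$, take $\zeta_r=\sum_{i\ne j}w_{ri}w_{rj}e_ie_j$. The hypothesis holds because, for symmetric $Q$,
$$E\Big(\sum_{i\ne j}Q_{ij}e_ie_j\Big)^2\le2\|Q\|^2.\qquad\square\tag{17}$$

**Proof of Lemma 3.** Fix $K^*$, and put $h_i=A_{ii}(K^*)$. Let $I_1,I_2$ be given by Lemma 1 at $K^*$. For levels $t_i$, let $\eta_i=e_i^21\{e_i^2\le t_i\}$. For $K\le K^*$,
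$$A_{ii}(K)=h_i\int_0^11\{A_{ii}(K)>zh_i\}\,dz.$$
For fixed $z$, the sets $\{i:A_{ii}(K)>zh_i\}$ increase with $K$. So the inequalities of Jensen and Doob give
$$E\sup_{K\le K^*}\Big\{\sum A_{ii}(\eta_i-E\eta_i)\Big\}^2\le4\sum h_i^2E\eta_i^2.\tag{18}$$

(a) We may assume $\varepsilon\le1$. Take $D(K^*)=u\ge1$ and $t_i=u/h_i$, and write $\psi(t)=E\min(1,t^2e^4)$. Since $E\eta_i\le1$, (18) gives
$$P\Big\{\sup_{K\le K^*}\Delta>\frac{\varepsilon u}2\Big\}\le\sum P(e^2>t_i)+\frac{16}{\varepsilon^2u^2}\sum h_i^2E\eta_i^2\le\frac{16}{\varepsilon^2}\sum\psi(h_i/u).$$
Let $\bar\rho(u)=u^{-1}\int_0^u\rho$, a nonincreasing function. Then
$$\psi(t)=2t^2\int_0^{1/t}zP(e^2>z)\,dz\le2t\bar\rho(1/t).$$
As $h_i\le1$, the sum over $I_1$ is at most $c\bar\rho(u)$. On $I_2$ use
$$\psi(h_i/u)\le P(e^2>i^*\sqrt u)+(h_i/u)^2i^*\sqrt u,$$
whose sum is at most $cu^{-1/2}$. Since $\rho\le1$, (E2) gives
$$\int_1^\infty\bar\rho(u)\frac{du}u=\int_0^\infty\frac{\rho(z)}{\max(1,z)}\,dz<\infty.$$
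Our bounds are therefore summable over $u=2^k$, which proves (a).

(b) Take $K^*=K_0$; constants may now depend on $K_0$. Fix $L>1$. Put $t_i=\sqrt{i^*}$ if $i\in I_2$ and $i^*>L^2$, and put $t_i=L$ otherwise. Since $E\eta_i^2\le t_i$, (18) gives
$$E\sup_{K\le K_0}|\Delta|\le2\sum h_i\tau(t_i)+2\Big(\sum h_i^2t_i\Big)^{1/2}.$$
The sum of $h_i$ over indices of the second kind is at most $c+2L^2K_0\delta_n$. Hence, for large $n$,
$$\sum h_i\tau(t_i)\le c\tau(L)+c\Big\{\sum_{i>L^2}\frac{\tau(\sqrt i)^2}i\Big\}^{1/2},\qquad\sum h_i^2t_i\le cL\delta_n+\frac cL.$$
Let $n\to\infty$ and then $L\to\infty$, using (E3). $\square$

We turn to bounded $K$. The $r$th term in the series for $M_\nu$ is $K\nu_r(\xi_r^2-1)+O\{K^2\nu_r^2(1+\xi_r^2)\}$. So the series converges uniformly on bounded sets almost surely, and $M_\nu$ is continuous.

**Theorem 2.** *Suppose $\lambda_r\to\nu_r$ for each $r$. Suppose also that the errors are normal, or that (E3) holds and $\delta_n\to0$. Then $M_n\to M_\nu$ in law in $C[0,K_0]$, for each $K_0<\infty$.*

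**Proof.** We have $y^TA(K)y\le y^TA(K_0)y$, and the latter has mean $T(K_0)=O(\sqrt{\log N})$. So (2) and (S) give
$$\sup_{K\le K_0}|M_n-L_n|\to_p0.\tag{19}$$

Suppose the errors are normal. Then $L_n=\sum a_r(Z_r^2-1)-D$, with the $Z_r$ i.i.d. $N(0,1)$. Let $m\to\infty$ so slowly that $\sum_{r\le m}(\lambda_r-\nu_r)^2\to0$. Then $\sum_{r>m}\lambda_r^2\to\sigma^2$, and $\lambda_r\le m^{-1/2}$ for $r>m$.

On identifying $Z_r$ with $\xi_r$, the terms with $r\le m$ converge in mean square to the series in $M_\nu$. The remaining terms are independent of these, and their sum is
$$K\sum_{r>m}\lambda_r(Z_r^2-1)-\frac{K^2}2\sum_{r>m}\lambda_r^2+O_p(m^{-1/2}).$$
By Lyapunov's theorem, the first sum tends in law to $N(0,2\sigma^2)$. Thus the finite-dimensional distributions converge. The same calculation shows that $D$ converges pointwise to a continuous function, and hence uniformly, since $D$ is monotone. By (4), increments of $L_n+D$ have mean square at most $2|K-K'|^2$, which gives tightness.

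Now suppose (E3) holds and $\delta_n\to0$. Lemma 3(b) removes $\Delta$ from (5), both for the given errors and for normal errors. The processes $Y$ are tight by (4) and (17). It remains to show that their finite-dimensional limits are those of the normal case.

A fixed linear combination of values of $Y$ has the form $\sum_{i\ne j}Q_{ij}e_ie_j$. Here $\|Q\|\le c$, and $\max_i\sum_jQ_{ij}^2\le c\delta_n$ because $A^2\le A$. Replace each $e_i$ by a bounded function $e_i'$ of it, with mean $0$ and variance $1$. The change in the form has mean square at most $4\|Q\|^2\{1-(Ee_1e_1')^2\}$, which can be made arbitrarily small.

Then replace the $e_i'$ by standard normals, one at a time. The form is affine in each variable, and the first two moments match. By Taylor's theorem and Whittle's inequality, its characteristic function at a fixed argument changes in all by at most
$$c\sum_i\Big(\sum_jQ_{ij}^2\Big)^{3/2}\le c\delta_n^{1/2}\to0.\qquad\square$$

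**Theorem 3.** *Let $\nu\in\Lambda$.*

*(a) There are designs with $\delta_n\to0$ and $\lambda_r\to\nu_r$ for each $r$.*

*(b) $P\{\sup_{K\ge K_0}M_\nu(K)>0\}\to0$ as $K_0\to\infty$.*

*(c) $B(\nu)$ is positive with positive probability, has no atom in $(0,\infty)$, and satisfies $P\{B(\nu)>b\}\le c_pb^{-p}$ for every positive integer $p$.*

**Proof.** Suppose first that $\sigma=0$ and that $\nu$ has $p$ nonzero terms. Put $j_r=\lfloor N^{r/(p+1)}\rfloor$ and $d_{j_r}=\nu_r/j_r$ for $r\le p$, and let the other gaps vanish. By (1), the vectors $u_{j_r}/\sqrt{j_r}$ are asymptotically orthonormal. Hence $\lambda_r\to\nu_r$ and $\|\Gamma\|\to1$, while $x_N-x_1\to0$.

Such sequences are dense in $\Lambda$ for coordinatewise convergence: truncate $\nu$, and make up the sum of squares with many small equal terms. A diagonal choice proves (a).

Use these designs with normal errors. By Theorem 2, for $K_0<K'$,
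$$P\Big\{\sup_{K_0\le K\le K'}M_\nu>0\Big\}\le\liminf_nP\Big\{\sup_{K\ge K_0}M_n>0\Big\}.$$
Let $K'\to\infty$ and apply Theorem 1 to obtain (b).

By Whittle's inequality, Lemma 2 applies to $\zeta_r=Z_r^2-1$ for every $p$. It gives $P\{\sup L_n>b\}\le c_pb^{-p}$, and this bound passes to the limit in the same way.

By (b), the supremum of $M_\nu$ is attained. If $\nu_1>0$, then $B(\nu)$ is an unbounded nondecreasing function of $\xi_1^2$, strictly increasing where it is positive. Conditioning on the other variables proves the rest of (c). If $\nu=0$, then $B(\nu)=\max(\xi_0,0)^2$. $\square$

**Theorem 4.** *Suppose $\lambda_r\to\nu_r$ for each $r$. Then $B_n\to B(\nu)$ in law in each of the following cases:*

*(a) the errors are normal;*

*(b) $\delta_n\to0$, and (E2), (E3) and one of (E1), (E1′) hold.*

**Proof.** By Theorem 2, the supremum of $M_n$ over $[0,K_0]$ converges in law to that of $M_\nu$. Both processes vanish at $0$. So these suprema differ from $B_n$ and $B(\nu)$ only on the events bounded in Theorems 1 and 3(b). Let $n\to\infty$ and then $K_0\to\infty$. $\square$

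The set $\Lambda$ is compact for coordinatewise convergence. Hence, in either case, the laws of the $B(\nu)$ are exactly the subsequential limits that can occur, when the design is free to vary and (E1) is assumed in case (b).

**Corollary.** *Assume (E2), (E3) and one of (E1), (E1′).*

*(a) Suppose $\delta_n\to0$, and let $B_n^*$ be the statistic for the same design with normal errors. For each $b_0>0$,*
$$\sup_{b\ge b_0}|P(B_n>b)-P(B_n^*>b)|\to0.$$

*(b) Suppose the empirical distribution $G_n$ of the $x_i$ converges weakly to a nondegenerate $G$. Let $\gamma_r$ be the eigenvalues of the kernel $G(\min(t,t'))-G(t)G(t')$ on $L^2[0,1]$. Then $B_n$ converges in law to*
$$\sup_{K\ge0}\sum_r\left\{\frac{K\gamma_r\xi_r^2}{1+K\gamma_r}-\log(1+K\gamma_r)\right\}.$$

*(c) Suppose $G$ in (b) is uniform on $[0,1]$, and let $\tilde B_n$ be computed from the same observations with $x_i$ replaced by $i/N$. Then $B_n-\tilde B_n\to_p0$. For normal errors this also holds under alternatives with $\min_\mu\sum\{F(x_i)-\mu\}^2=O(1)$.*

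**Proof.** Part (a) follows from Theorems 3(c) and 4 by taking subsequences.

By (1), the nonzero eigenvalues of $\Gamma/N$ are those of the kernel in (b) with $G_n$ in place of $G$. These kernels converge in $L^2$ to a nonzero limit. So $\delta_n=O(1/n)$, $\nu_r\propto\gamma_r$ and $\sigma=0$. Rescaling $K$ gives (b).

In (c), $\max|x_i-i/N|\to0$, so $\|\Gamma-\tilde\Gamma\|=o(N)$. The resolvent identity gives $\|A-\tilde A\|\le K\|C-\tilde C\|\to0$. By (17) and tightness, $Y-\tilde Y\to_p0$ uniformly on bounded sets, and $D$ and $\tilde D$ have the same limit. Now use (19), Lemma 3(b) and Theorem 1. The last assertion follows by location invariance and contiguity. $\square$

Part (c) proves an asymptotic form of the conjecture of Barry and Hartigan that mild inequality of the spacings can be ignored.

## 4. Necessity of the conditions

**Theorem 5.** *Suppose the error law violates one of (E1)–(E3). Then there are designs with $\delta_n\to0$ for which*
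$$B_n\to_p0,\qquad\text{or}\qquad B_n\to_p\infty,\qquad\text{or}\qquad\liminf_nP(B_n=\infty)>0.$$
*In particular, no subsequence of $B_n$ converges in law to any $B(\nu)$.*

**Proof.** The last assertion follows from Theorem 3(c). For the first, there are four cases.

**Case 1: the law has an atom.** Let $x_1=x_2$, and let the other gaps be equal. Then $\delta_n=O(1/n)$. Exactly one of $\lambda_1,\dots,\lambda_n$ vanishes, and $Z_n^2=(e_1-e_2)^2/2$. On the event $\{e_1=e_2,\ s^2>0\}$, (2) gives $M_n(K)=\log K+O(1)$ as $K\to\infty$. This event has probability bounded away from zero.

**Case 2: the variance is infinite.** Place $m$ points at $0$ and the rest at $1$. Then $C$ has rank one, and
$$\delta_n=\frac1{m(1-m/N)},\qquad Z_1^2=\delta_n\Big\{\sum_{i\le m}(e_i-\bar e)\Big\}^2.$$
Put $q^2=N^{-1}\sum e_i^2$, which tends to infinity almost surely. For every $L$,
$$|\bar e|\le L+q\big(N^{-1}\#\{i:|e_i|>L\}\big)^{1/2}.$$
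Hence $\bar e/q\to0$ and $s/q\to1$. So $Z_1/s\to_p0$ for fixed $m$, and therefore also if $m\to\infty$ slowly enough. When $Z_1^2\le s^2$, Bernoulli's inequality gives $M_n\le-n\log(1-a_1/n)+\log(1-a_1)\le0$. Thus $P(B_n=0)\to1$.

**Case 3: the variance is finite and (E2) fails.** We build a design that gives an outlier a chance to be fitted at each of many values of $K$.

Let $L\ge10$ be a constant, chosen below. Let $t_k$ be the smallest maximizer of $tP(e^2\ge t)$ over $t\ge L2^k$. It exists because this function is upper semicontinuous and tends to zero, and it is nondecreasing in $k$. Put $m_k=\lfloor t_k/(L2^k)\rfloor$, so that
$$t_k/(2L)\le2^km_k\le t_k/L.\tag{20}$$

The design has stretches $k=k_0,\dots,k_1$, from left to right. Stretch $k$ consists of $2^k$ clusters of $m_k$ tied points, each cluster followed by a gap $16^{-k}/m_k$. The remaining points are tied at the right end. Since (E2) fails, we can let $k_0,k_1\to\infty$ with
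$$\sum_{k=k_0}^{k_1}\rho(L2^k)\to\infty,\tag{21}$$
and so slowly that at least half the points are at the right end.

The range is at most $2\cdot8^{-k_0}$. By (1), using only the first stretch,
$$\|\Gamma\|^2\ge\tfrac14\,16^{-2k_0}\sum_{a,a'\le2^{k_0}}\min(a,a')^2\ge16^{-k_0}/c.$$
Thus $\delta_n\le c2^{-k_0}\to0$.

We claim that
$$\ell\le c_02^k\qquad\text{at }\alpha=16^k,\tag{22}$$
where $c_0\ge1$ is absolute. Put $z=16^{k-l}$. By (20), at most $2l2^lm_l\le4^lm_l$ points precede stretch $l$. So the Gram matrix of the vectors $(\alpha d_j)^{1/2}u_j$ for the gaps of that stretch is bounded, in the positive semidefinite order, by
$$4^lz\,\mathbf1\mathbf1^T+z(\min(a,a'))_{a,a'\le2^l}.$$
The first matrix has the single nonzero eigenvalue $8^lz$. For the second, the Kalman recursion gives
$$\det\{I+z(\min(a,a'))\}=\prod_a(1+p_a),\qquad p_1=z,\quad p_{a+1}=z+\frac{p_a}{1+p_a}.$$
By induction $p_a\le z+\sqrt z$, so $1+p_a\le(1+\sqrt z)^2$. As $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices,
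$$\ell\le\sum_{l\ge1}\big\{\log(1+16^k2^{-l})+2^{l+1}\log(1+4^{k-l})\big\}\le c_02^k.$$
This proves (22). Take $L=48c_0$.

Consider any cluster of stretch $k$ other than its first, and let $S$ be the sum of its errors. The penalized least squares characterization of the spline gives
$$y^TRy=\max_\phi\Big\{2\phi^Ty-\phi^T\phi-\sum_{d_j>0}\frac{(\phi_{j+1}-\phi_j)^2}{\alpha d_j}\Big\},$$
where $\phi$ is constant on tied points. Taking $\phi$ proportional to the indicator of the cluster, we find
$$y^TAy\ge\frac{S^2}{3m_k}-N\bar e^2\qquad\text{at }\alpha=16^k.\tag{23}$$

The event $S^2\ge t_k/4$ occurs if exactly one error in the cluster has square at least $t_k$, and the sum of the others is at most $\sqrt{t_k}/2$ in absolute value. By the inequalities of Markov and Chebyshev,
$$P(S^2\ge t_k/4)\ge m_kP(e^2\ge t_k)(1-5m_k/t_k)\ge\tfrac12m_kP(e^2\ge t_k).$$
By (20), these probabilities sum over the $2^k-1$ clusters to at least $\rho(L2^k)/(8L)$. All clusters are independent. So by (21), with probability tending to one, the event occurs for some cluster in some stretch $k$. If also $s^2\le2$, then (2), (20), (22) and (23) give
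$$B_n\ge\tfrac12y^TAy-\ell\ge(L/24-c_0)2^k-N\bar e^2\ge c_02^{k_0}-N\bar e^2.$$
Since $N\bar e^2=O_p(1)$, we have $B_n\to_p\infty$.

**Case 4: (E1) and (E2) hold and (E3) fails.** Put
$$\omega_m^2=\sum_{i\le m}(2i-1)\frac{\tau(i)^2}{i^2},\qquad\beta_i=\frac{\tau(i)}{i\,\omega_m}1\{i\le m\},\qquad x_i=1-\beta_i.$$
Then $\omega_m\to\infty$ as $m\to\infty$. The matrix $\Sigma=(\beta_{\max(i,j)})$ has norm one, and $\Gamma=\Pi\Sigma\Pi$. For fixed $m$, $\Gamma-\Sigma\to0$ in trace norm as $n\to\infty$. Also $T\le\operatorname{rank}\Gamma\le m$. So if $m\to\infty$ slowly enough, then (S) holds,
$$\sum_i|C_{ii}-\beta_i|\to0,\qquad\text{and}\qquad\delta_n\sim\beta_1\to0.$$

With $\eta_i=e_i^21\{e_i^2\le i\}$,
$$\sum\beta_i(e_i^2-1)=\sum\beta_i(e_i^2-\eta_i)+\sum\beta_i(\eta_i-E\eta_i)-\sum\beta_i\tau(i).$$
The first sum on the right tends to zero, because $\beta_1\to0$ and, by the Borel–Cantelli lemma, only finitely many $e_i^2$ exceed $i$. The second has variance at most $\sum i\beta_i^2\le1$. The third is at least $\omega_m/2$. With (17), this shows that $y^TCy-\operatorname{tr}C\to_p-\infty$.

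Since $A\le KC$ and $\log(1+t)\ge t-t^2/2$,
$$L_n(K)\le K(y^TCy-\operatorname{tr}C)+K^2/2.$$
Hence, for each $K_0$, $P\{\sup_{K\le K_0}L_n=0\}\to1$. Both (19) and Theorem 1 apply, as (S) holds. They give $B_n\to_p0$. $\square$

**Remark.** The failure of convergence does not depend on ties. Fix $n$, and open each tie to a small gap. As these gaps shrink, $M_n$ converges uniformly on bounded sets, which is enough to keep $B_n$ large in Cases 1 and 3. In Cases 2 and 4 we may assume (E1). There $\lambda_n\to0$ as the gaps shrink, and large values of $K$ are controlled by (12) and the bound
$$M_n(K)\le n\log(ns^2/Z_n^2)+\log\{(1+K\lambda_1)^{-1}+\lambda_n/\lambda_1\}.$$

**Theorem 6.** *Suppose $\delta_n\ge\delta>0$ for all $n$, and let the errors have the $t$ distribution with five degrees of freedom. Then no subsequence of $B_n$ converges in law to any $B(\nu)$.*

**Proof.** By (1),
$$\Gamma_{11}+\Gamma_{NN}=\sum d_j\{(1-j/N)^2+(j/N)^2\}\ge(x_N-x_1)/2.$$
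After reflection we may assume $C_{11}\ge\delta/4$. Since $A(1)\ge C/2$, we have $A_{11}(1)\ge\delta/8$. Write
$$L_n(1)=A_{11}e_1^2+2e_1U_1+U_2,$$
where $(U_1,U_2)$ is independent of $e_1$. We have $\|A(1)\|\le1$, $EU_2=-A_{11}-D$ and $Ee^4<\infty$. So $U_1$ and $U_2$ have bounded second moments, and $\max(|U_1|,|U_2|)\le c$ with probability at least $1/2$. By (19), for large $b$,
$$\liminf_nP(B_n>b)\ge\tfrac12P\{\delta e^2/8-2c|e|-c>b+1\}\ge c_\delta b^{-5/2}.$$
This is incompatible with the tail bound of Theorem 3(c) for $p=3$. $\square$
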